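# The Exact Minimax Risk of Quantized Linear Models: Arbitrary Designs and the Cost of an Oblivious Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regressor in dimension $d$ is learned from noisy data and must be stored in $dB$ bits. Saha, Pilanci and Goldsmith bounded the minimax risk of this task through the extreme singular values of the design, and their lower bound can miss the risk by an arbitrarily large factor. We determine the risk up to a factor $1+o(1)$ as $d\to\infty$, uniformly over all designs, noise levels, parameter radii and bit-budgets. When no single direction carries a constant share of the least-squares variance, the risk is the value of an explicit maximization. Otherwise that formula can fail, and we give its replacement. We also determine the risk when the decoder does not know the singular vectors of the design. Quantization then acts as an erasure of the estimate with probability $2^{-2B}$. In the absence of a dominant direction, this ignorance costs a factor of at most $4/3$, and the constant is sharp.

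## 1 Introduction

A model is often trained on one machine and used on another with far less memory. Its accuracy is then limited both by the noise in the training data and by the number of bits available to store it. We study how these two limits combine in the linear model

$$y=X\theta+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),\qquad \theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|^2\le c^2d\},\tag{1}$$

where the estimate of $\theta$ may take at most $2^{dB}$ values.

The main theorem of Saha, Pilanci and Goldsmith [1, Thm. 3.4] states that the minimax squared error per coordinate is asymptotically at least

$$\frac{c^2\sigma^2}{\sigma^2+c^2\sigma_{\max}^2}+\frac{c^4\sigma_{\min}^2}{\sigma^2+c^2\sigma_{\min}^2}\,2^{-2B},\tag{2}$$

where $\sigma_{\min}$ and $\sigma_{\max}$ bound the singular values of $X$. Their best stated upper bound [1, Thm. 4.2] is (2) with $\sigma_{\min}$ and $\sigma_{\max}$ exchanged. The two agree only for a flat spectrum.

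We close this gap for every design. The result is Theorem 2.2 in §2. Its lower bounds are developed in §3 and the matching codes in §4. Examples appear in §5, and the proofs are in the appendices.

### 1.1 Context and Related Work

For $X=I$, Zhu and Lafferty [2] found the limiting risk by combining Pinsker's Gaussian prior [4] with rate-distortion theory. Their later paper [3] is the closest to ours. It treats Sobolev ellipsoids in white noise and expresses the risk as a maximum, over prior variances, of a Bayes risk plus a reverse water-filling distortion. Our quantity $W$ is the analogue of that expression for (1). Our results go further in three ways:

- The errors are relative, non-asymptotic and uniform in all parameters.
- We cover designs for which Gaussian priors give the wrong constant.
- We also solve the problem for a decoder that does not know the design.

Kipnis and Reeves [5] obtain upper bounds by comparing random spherical codes with additive Gaussian noise. The follow-up [6] to [1] gives near-optimal bounds for prediction risk. Recent rotation-based quantizers [7, 8] compress a given vector and do not address its estimation. Harbuzova, Ordentlich and Polyanskiy [9] bound the cost of a codebook that ignores the *distortion metric*, for noiseless weights. Here the metric is fixed, and what the decoder lacks is the *noise covariance*.

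Several of our tools are borrowed. Splitting the error at the posterior mean is classical [10]. Sampling a codeword from a convex combination is the idea of vqSGD [11]. Our sphere covering follows Rogers [12], the counting of caps is in the tradition of Sakrison [13], and the removal of randomization is in the spirit of [14].

## 2 Quantized Learning as a Minimax Problem

### 2.1 Learning Codes and Two Minimax Risks

As in [1], a **learning code** $\mathsf Q$ consists of an encoder, which maps $(X,y)$ to one of at most $2^{dB}$ indices, and a decoder, which maps the index to a point of $\Theta$. We measure risk in units of $c^2$:

$$\mathcal R=\inf_{\mathsf Q}\sup_{\theta\in\Theta}\frac{\mathbb E\|\mathsf Q(X,X\theta+\xi)-\theta\|^2}{c^2d},\qquad
\mathcal R^{\rm obl}=\inf_{\mathsf Q}\sup_{O,\ \theta\in\Theta}\frac{\mathbb E\|\mathsf Q(XO,XO\theta+\xi)-\theta\|^2}{c^2d},$$

where $O$ ranges over orthogonal $d\times d$ matrices. Thus $c^2\mathcal R$ is the minimax risk of [1], in which the codebook may be tailored to $X$. In the **oblivious** risk $\mathcal R^{\rm obl}$, one codebook must serve all rotations of $X$.

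**Lemma 2.1.** *Allowing the encoder to use private randomness changes neither $\mathcal R$ nor $\mathcal R^{\rm obl}$.*

If $X$ has rank less than $d$, both risks equal $1$. Indeed, two antipodal boundary points of $\Theta$ in the kernel are indistinguishable, and the zero code has risk $1$. We assume rank $d$ from now on.

### 2.2 Spectral Coordinates

Let $\sigma_1\le\dots\le\sigma_d$ be the singular values of $X$. Let $\vartheta$ be $\theta/(c\sqrt d)$ written in the right singular basis. The data are equivalent to

$$z_i\sim\mathcal N(\vartheta_i,s_i)\ \text{ independently},\qquad s_i=\frac{\sigma^2}{dc^2\sigma_i^2},\qquad\|\vartheta\|\le1,$$

together with independent pure noise. Note that $s_1\ge\dots\ge s_d$. Put

$$q=4^{-B},\qquad S_T=\sum_{i\in T}s_i,\qquad S=S_{[d]},\qquad\chi=\frac{s_1}{S}.$$

Then $1/d\le\chi\le\sigma_{\max}^2/(d\sigma_{\min}^2)$. In particular $\chi\to0$ in the setting of (2).

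**The Gaussian value.** Let $T\subseteq[d]$ have $m$ elements. For prior variances $t\in[0,\infty)^T$, set $a_i=t_i/(t_i+s_i)$, $v_i=a_is_i$ and $w_i=a_it_i=t_i-v_i$. Define

$$\Phi_T(t,B)=\sum_{i\in T}v_i+4^{-B}m\Big(\prod_{i\in T}w_i\Big)^{1/m},\qquad W_T(p,B)=\max_{\sum t_i=p}\Phi_T(t,B),\qquad W=W_{[d]}(1,B).$$

**The head–tail value.** Let

$$M_T(p)=\inf_\delta\sup_{\|\vartheta_T\|^2\le p}\mathbb E\|\delta(z_T)-\vartheta_T\|^2$$

be the unquantized minimax risk on $T$, and let $M=M_{[d]}(1)$. With the head $H=\{1,\dots,k\}$ and the tail $T=[d]\setminus H$, define

$$F_k=\sup_{0\le p\le1}\big[M_H(1-p)+W_T(p,B)\big].$$

**The erasure value.** If an unquantized estimate is replaced by zero with probability $q$, the minimax risk becomes

$$\mathcal E(q)=\inf_\delta\sup_{\|\vartheta\|\le1}\big[q\|\vartheta\|^2+(1-q)\mathbb E\|\delta(z)-\vartheta\|^2\big].$$

The choice $\delta(z)=z/(1+S)$ shows that $\mathcal E(q)\le U$, where

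$$U=\frac{S+q}{1+S}.$$

### 2.3 The Main Result

Throughout, $C$ denotes an absolute constant that may change from line to line, $\log$ has base $2$, and $\tau_\ell=(\log\ell)/\ell$ for integers $\ell\ge2$.

**Theorem 2.2.** *Let $d\ge16$, let $X$ be any matrix of rank $d$, and let $\sigma,c,B>0$.*

*(a) We have*
$$1-64\sqrt\chi\ \le\ \frac{\mathcal R}{W}\ \le\ 1+\frac{C\log d}{\sqrt d}.$$

*(b) For every integer $2\le\ell\le d^{1/6}$,*
$$\Big|\frac{\mathcal R}{F_{\ell^5}}-1\Big|\le C\tau_\ell .$$

*(c) We have*
$$\Big|\frac{\mathcal R^{\rm obl}}{\mathcal E(q)}-1\Big|\le Cd^{-1/4},\qquad 1-64\sqrt\chi\le\frac{\mathcal E(q)}{U}\le1.$$

*(d) We have $W\le U\le\frac43W$. Along any sequence of problems with $\chi\to0$, $\limsup\mathcal R^{\rm obl}/\mathcal R\le4/3$, and some such sequence attains $4/3$.*

Part (a) gives the exact constant whenever $\chi\to0$, which includes all condition numbers of order $o(\sqrt d)$. Part (b) needs no assumption on the spectrum. For any prescribed accuracy, its only non-explicit ingredient is an unquantized problem whose dimension does not depend on $d$. Example 2 in §5 shows that $W$ alone does not suffice.

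## 3 Lower Bounds on the Minimax Risks

The lower bounds rest on three observations.

1. The least favorable Gaussian prior is generally not isotropic. Under it, reverse water-filling gives every coordinate a positive rate, so a single entropy inequality is tight.
2. Conditioning that prior on the parameter ball costs only a small *relative* error, however small the risk is.
3. After a random rotation, no codebook performs better than an erasure.

**Lemma 3.1.** *Let $p,B>0$ and let $t$ attain $W_T(p,B)$. Then all $t_i$ are positive. The numbers $q_i=q(\prod_jw_j)^{1/m}/w_i$ lie in $(0,1)$, and for some $\mu\in(q,1)$,*

$$q_i+(1-q_i)(1-a_i)^2=\mu\quad\text{for all }i\in T,\tag{3}$$

$$W_T(p,B)=\mu p+\sum_{i\in T}(1-q_i)a_i^2s_i.\tag{4}$$

*Conversely, every positive $t$ with sum $p$ that satisfies (3) is a maximizer. Moreover, $W_T(\lambda p,B)\le\lambda W_T(p,B)$ for $\lambda\ge1$. For $T=[d]$ and $p=1$, we have $\max_iv_i\le\chi W$.*

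**Lemma 3.2.** *Let $\vartheta_T\sim\mathcal N(0,\operatorname{diag}t)$ with all $t_i>0$. Let $A$ be an event determined by $\vartheta_T$ with $\mathbb P(A^c)\le\kappa^2\mathbb P(A)$. Let $Q$ be a bounded function of $z_T$ and of independent randomness that takes at most $2^{mB}$ values, where $B=\infty$ means no restriction. With $\Phi=\Phi_T(t,B)$ and $v_{\max}=\max_i v_i$,*

$$\mathbb E\big[\|Q-\vartheta_T\|^2\mid A\big]\ge\Phi-4\kappa\Big(\sqrt{v_{\max}\Phi}+\frac{\Phi}{\sqrt m}\Big).$$

*For $A=\{\|\vartheta_T\|^2\le\sum_it_i\}$ one may take $\kappa=8$.*

**Lemma 3.3.** *If $\ell\ge2$, $d\ge\ell^4$ and $S\le\ell^{-3}$, then $\mathcal R\ge(1-27/\ell)(S+q)$ and $M\ge(1-27/\ell)S$.*

**Lemma 3.4.** *For $d\ge2$ we have $\mathcal R^{\rm obl}\ge\mathcal E(q')$, where $q'=\frac{d-1}{d+1}4^{-dB/(d-1)}$.*

These lemmas are proved in Apps. C–F. App. G combines them as follows.

**Theorem 3.5.** *Under the assumptions of Theorem 2.2,*

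$$\mathcal R\ge(1-64\sqrt\chi)W,\qquad \mathcal R\ge(1-C\tau_\ell)F_{\ell^5},$$

$$\mathcal R^{\rm obl}\ge(1-Cd^{-1/4})\mathcal E(q),\qquad\mathcal E(q)\ge(1-64\sqrt\chi)U.$$

Taking $t_i=1/d$ shows that $c^2W$ is at least (2), so Theorem 3.5 implies the lower bound of [1].

We also obtain the threshold bit-budget, which [1] estimates in order of magnitude. Suppose $d\to\infty$ and $S\to0$. Lemma 3.3, Theorem 2.2(a) and the bound $W\le S+q$ give $M\sim S$ and $\mathcal R\sim S+4^{-B}$, uniformly in $B$. For fixed $\alpha>0$, the least budget with $\mathcal R\le(1+\alpha)M$ is therefore

$$B_{\rm thr}=\frac12\log\frac{dc^2}{\alpha\sigma^2\operatorname{tr}\big((X^\top X)^{-1}\big)}+o(1).$$

## 4 Codes that Attain the Lower Bounds

We give three codes, all built from one quantizer. Each uses at most $dB$ bits, side information included, and needs no shared randomness. The decoder always finishes by projecting onto the parameter ball, which cannot increase the loss.

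| Code | Risk, up to $1+o(1)$ | Decoder depends on $X$ | Asymptotically optimal for |
|---|---|---|---|
| Spectral (§4.2) | at most $W$ | yes | $\mathcal R$, when $\chi\to0$ |
| Head–tail (§4.3) | $F_k$ | yes | $\mathcal R$, every design |
| Oblivious (§4.4) | $\mathcal E(q)$ | no | $\mathcal R^{\rm obl}$, every design |

### 4.1 A Quantizer that Simulates Erasures

A bound on $\|Q(x)-x\|$ alone does not give the exact constant, because the quantization error may align with the estimation error. The next lemma controls the distance to every possible target. It says that $\frac12\log(1/q_i)$ bits on coordinate $i$ are as good as sending it exactly and erasing it with probability $q_i$.

**Lemma 4.1.** *Let $q_1,\dots,q_m\in(0,1)$, $\bar q=\max_iq_i$, $p>0$ and $2\le\ell\le\sqrt m$. There is a randomized map $Q$ from $\mathbb R^m$ to a fixed set $\mathcal C\subset\mathbb R^m$ with*

$$\log|\mathcal C|\le\tfrac12\sum_i\log(1/q_i)+24m\tau_\ell$$

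*such that, for all $x\in\mathbb R^m$ and all $\|\vartheta\|^2\le p$,*

$$\mathbb E\|Q(x)-\vartheta\|^2\le\sum_i\big[q_i\vartheta_i^2+(1-q_i)(x_i-\vartheta_i)^2\big]+\frac{2p\bar q}{\ell}.$$

The proof is in App. H. Each code below reserves $\Delta$ bits per coordinate for overhead and outputs zero if $B\le\Delta$.

### 4.2 The Spectral Code

**Learning the model.** Put $\Delta=24\tau_\ell$. Take $a_i$ and $q_i$ from Lemma 3.1 for $W_{[d]}(1,B-\Delta)$, and set $x_i=a_iz_i$.

**Quantizing the model.** Apply Lemma 4.1 to $x$ with these $q_i$ and $p=1$.

**Theorem 4.2.** *For $2\le\ell\le\sqrt d$, the spectral code has worst-case risk at most $(1+C\tau_\ell)W$.*

### 4.3 The Head–Tail Code

Let $k=\ell^5$, $F=F_k$ and $\Delta=33\tau_\ell$. If $S\ge\ell$, output zero. Otherwise proceed as follows.

**Estimating the split of energy.** Send the element $j$ of $\{0,\dots,\ell\}$ nearest to $\ell(\|z_T\|^2-S_T)$. Put $p_j=(j+2)/\ell$ and $\rho_j=1-(j-2)/\ell$.

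**Encoding the head.** Apply an estimator whose risk on $\{\|\vartheta_H\|^2\le\rho_j\}$ is at most $M_H(\rho_j)+F/\ell$. Project the result onto the unit ball of $\mathbb R^k$. Round it to a $(\sqrt q/\ell)$-net of that ball with at most $(3\ell/\sqrt q)^k$ points.

**Encoding the tail.** Take $a_i$ and $q_i$ from Lemma 3.1 for $W_T(p_j,B-\Delta)$. Apply Lemma 4.1 to $(a_iz_i)_{i\in T}$ with $p=p_j$.

**Theorem 4.3.** *For $2\le\ell\le d^{1/6}$, the head–tail code has worst-case risk at most $(1+C\tau_\ell)F_{\ell^5}$.*

### 4.4 The Oblivious Code

Put $\Delta=24\tau_\ell$. The encoder computes an estimate that nearly attains $\mathcal E(q)$ and writes it in the standard basis. It then applies Lemma 4.1 with $p=1$ and all $q_i=4^\Delta q$. The codebook depends only on $d$, $B$, $c$ and $\ell$.

**Theorem 4.4.** *For $2\le\ell\le\sqrt d$, we have $\mathcal R^{\rm obl}\le(1+C\tau_\ell)\mathcal E(q)$.*

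Theorems 4.2–4.4 are proved in Apps. I and J. Together with Theorem 3.5 they give parts (a)–(c) of Theorem 2.2, on taking $\ell=\lfloor\sqrt d\rfloor$ in Theorems 4.2 and 4.4. Part (d) is proved in App. K.

**Remark.** The analysis of the random code RCM in [1, App. I] already produces the value $U$ as a bound in probability. Theorem 2.2 supplies its converse. When $\chi\to0$, this value is optimal for oblivious decoders and within a sharp factor $4/3$ of optimal for all decoders.

## 5 Examples

**Example 1: two singular values.** Let $q=1/10$. Let $ds_i=20/11$ on half of the coordinates and $ds_i=1/22$ on the rest. On the two halves, the choices $dt_i=20/11$ and $dt_i=2/11$ give $(a_i,q_i)=(1/2,1/25)$ and $(4/5,1/4)$. These satisfy (3) with $\mu=7/25$, so $\mathcal R\to W=28/55$.

| Lower bound of [1] | $\lim\mathcal R$ | $\lim\mathcal R^{\rm obl}$ | Upper bound of [1, Thm. 4.2] |
|---|---|---|---|
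| 0.079 | 0.509 | 0.534 | 0.741 |

No isotropic Gaussian prior can repair (2). Let $ds_i=1/\alpha$ on a fraction $\alpha$ of the coordinates and $ds_i=\alpha$ elsewhere. Then $t_i=1/d$ gives $\Phi\le2\alpha+q$, whereas $W\ge S/(1+S)\ge1/2$. The ratio is unbounded as $\alpha,q\to0$.

**Example 2: a dominant direction.** Let $s_1=1$, $s_i=d^{-2}$ for $i>1$, and $B=3$. Then $W\ge1/2$. The minimax risk for a unit-variance normal mean in $[-1,1]$ is $0.45$ to two decimals [15]. Since $\mathcal R\le\mathcal R^{\rm obl}\le(1+o(1))(q+M)$, we get $\limsup\mathcal R<0.47$. So $W$ gives the wrong constant here. Designs with $\chi$ of order one are not exotic: square Gaussian matrices are of this kind [16].

## 6 Conclusions

We determined the quantized minimax risk of the linear model up to a factor $1+o(1)$, for every design and for both informed and oblivious decoders. We do not claim that the error terms are optimal or that the codes are practical. The sharp ratio $4/3$ is proved for $\chi\to0$. For arbitrary designs, the bounds $\mathcal E(q)\le q+M$ and $\mathcal R\ge(1-o(1))\max(q,M)$ give a ratio of at most $2+o(1)$. We leave open whether $4/3$ holds there too.

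## References

[1] R. Saha, M. Pilanci, A. J. Goldsmith. Minimax optimal quantization of linear models: information-theoretic limits and algorithms. arXiv:2202.11277.

[2] Y. Zhu, J. Lafferty. Quantized estimation of Gaussian sequence models in Euclidean balls. arXiv:1409.6833.

[3] Y. Zhu, J. Lafferty. Quantized nonparametric estimation over Sobolev ellipsoids. arXiv:1503.07368.

[4] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

[5] A. Kipnis, G. Reeves. Gaussian approximation of quantization error for estimation from compressed data. arXiv:2001.03243.

[6] R. Saha, M. Pilanci, A. J. Goldsmith. Low precision representations for high dimensional models. *ICASSP*, 2023.

[7] A. Zandieh, M. Daliri, M. Hadian, V. Mirrokni. TurboQuant: online vector quantization with near-optimal distortion rate. arXiv:2504.19874.

[8] R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, S. Vargaftik. Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014.

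[9] A. Harbuzova, O. Ordentlich, Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.

[10] J. K. Wolf, J. Ziv. Transmission of noisy information to a noisy receiver with minimum distortion. *IEEE Trans. Inf. Theory*, 1970.

[11] V. Gandikota, D. Kane, R. K. Maity, A. Mazumdar. vqSGD: vector quantized stochastic gradient descent. arXiv:1911.07971.

[12] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 1963.

[13] D. J. Sakrison. A geometric treatment of the source encoding of a Gaussian random variable. *IEEE Trans. Inf. Theory*, 1968.

[14] A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.

[15] G. Casella, W. E. Strawderman. Estimating a bounded normal mean. *Ann. Statist.*, 1981.

[16] S. J. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.

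# Appendices

## A Elementary bounds

By Jensen's inequality, randomization does not help in the definitions of $M_T$ and $\mathcal E$. Hence $M\le\mathcal R\le\mathcal R^{\rm obl}$ and

$$\max(q,M)\le\mathcal E(q)\le q+M\le q+S.\tag{5}$$

**The unquantized risk.** The estimators $0$ and $z_T$ give $M_T(p)\le\min(p,S_T)$. For $\lambda\ge1$, dividing the data by $\sqrt\lambda$ and adding independent noise to restore the variances shows that $M_T(\lambda p)\le\lambda M_T(p)$.

For a lower bound, let $\vartheta_i=\pm\sqrt{\gamma s_i}$ with independent fair signs, where $\gamma=\min(1/2,1/S_T)$. The posterior mean is $\sqrt{\gamma s_i}\tanh(z_i\sqrt{\gamma/s_i})$. Since $|\tanh x|\le|x|$, its second moment is at most $\gamma s_i(\gamma+\gamma^2)$. The Bayes risk is thus at least $\gamma S_T(1-\gamma-\gamma^2)$, and so

$$M_T(1)\ge\max\{\min(1,S_T)/8,\ 1-2/S_T\}.\tag{6}$$

**The Gaussian value.** For every real $a$,

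$$v_i\le(1-a)^2t_i+a^2s_i,\quad\text{with equality at }a=a_i.\tag{7}$$

If $\sum t_i=p$, the choice $a=p/(p+S_T)$ gives $\sum v_i\le pS_T/(p+S_T)$, with equality for $t_i=ps_i/S_T$. By AM–GM, the second term of $\Phi_T$ is at most $q(p-\sum v_i)$. Therefore

$$\frac{pS_T}{p+S_T}\le W_T(p,B)\le qp+(1-q)\frac{pS_T}{p+S_T}.\tag{8}$$

The definition also gives $W_T(p,B-\Delta)\le4^\Delta W_T(p,B)$.

**The head–tail value.** One of $S_H,S_T$ is at least $S/2$, and $W_T(1,B)\ge q$ by (4). We use $p\in\{0,1\}$ for the lower bound, and (8) with $M_H(1-p)\le\min(1-p,S_H)$ for the upper bound. This gives

$$\max\{q,\ \min(1,S)/16,\ 1-4/S\}\le F_k\le\min(1,S+q).\tag{9}$$

If $k=\ell^5$ and $S<\ell$, then $F_k\ge S/(16\ell)$, so

$$s_{k+1}\le S/k\le16F_k\ell^{-4}.\tag{10}$$

## B Proof of Lemma 2.1: Removing private randomness

Represent the encoder's randomness by one uniform variable. Fix $h>0$ and write $y_1=h(N+V)$ with $N\in\mathbb Z$ and $V\in[0,1)$. Let $V_1$ and $V_2$ be formed from the odd and the even binary digits of $V$. Run the encoder with $h(N+V_1)$ in place of $y_1$ and with $V_2$ as its randomness. The new encoder is deterministic.

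Let $f$ be the density of $y_1$, and let $f_h$ be its average over each cell $[jh,(j+1)h)$. Then $\|f-f_h\|_1\le h\|f'\|_1\le h/\sigma$. If $y_1$ had density $f_h$, then $h(N+V_1)$ would have density $f_h$ and $V_2$ would be an independent uniform variable. The old and new outputs therefore differ by at most $h/\sigma$ in total variation, for all $X$ and $\theta$. The normalized loss is at most $4$, so letting $h\to0$ proves the lemma. ∎

## C Proof of Lemma 3.1: The least favorable variances

If some $t_i$ vanishes, then $\Phi_T=\sum v_i\le pS_T/(p+S_T)$. The choice $t_i=ps_i/S_T$ gives strictly more. So a maximizer is positive, and all partial derivatives of $\Phi_T$ there equal a common value $\mu$. We have $\partial v_i/\partial t_i=(1-a_i)^2$ and $\partial w_i/\partial t_i=1-(1-a_i)^2$. The condition is therefore (3), or equivalently

$$(1-q_i)\,a_i(2-a_i)=1-\mu.\tag{11}$$

Now let $t$ be any positive vector with sum $p$ that satisfies (3). By (11), all the numbers $1-q_i$ have the same sign. Since $\prod q_i=q^m<1$, they are all positive. Hence $q\le\max q_i<\mu<1$.

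Let $t'\in[0,\infty)^T$ be arbitrary, with associated $v_i',w_i'$. By AM–GM, (7) and (3),

$$\Phi_T(t',B)\le\sum(v_i'+q_iw_i')=\sum\big[q_it_i'+(1-q_i)v_i'\big]\le\mu\sum t_i'+\sum(1-q_i)a_i^2s_i,$$

with equality at $t'=t$. This proves (4) and the converse. Taking $\sum t_i'=\lambda p$ proves the scaling inequality.

For the last claim, note that $\eta=q_iw_i$ does not depend on $i$, and that $v_i=\eta(1-a_i)/(a_iq_i)$. By (11), $q_i$ increases with $a_i$. So the largest $v_j$ occurs at an index with the smallest $a_j$, and

$$v_j=a_js_j\le\chi a_jS\le\chi\sum_ia_is_i\le\chi W.\qquad∎$$

## D Proof of Lemma 3.2: Bayes risk under a conditioned Gaussian prior

Write $\mathbb E_A$ for expectation given $A$. For square-integrable $Y$,

$$|\mathbb E_AY-\mathbb EY|=\frac{|\operatorname{Cov}(Y,1_A)|}{\mathbb P(A)}\le\kappa\sqrt{\operatorname{Var}Y}.\tag{12}$$

Let $\hat\vartheta=(a_iz_i)_{i\in T}$, $e=\vartheta_T-\hat\vartheta$ and $u=\hat\vartheta-Q$. Let $\mathcal G$ be generated by $z_T$ and the extra randomness. Before conditioning, $\hat\vartheta\sim\mathcal N(0,\operatorname{diag}w)$, and $e\sim\mathcal N(0,\operatorname{diag}v)$ is independent of $\mathcal G$. Put

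$$V=\sum v_i,\qquad D=\mathbb E_A\|u\|^2,\qquad\beta=\kappa\sqrt{v_{\max}/\Phi}.$$

We may assume $\beta<1$, since the claim is otherwise trivial.

**The estimation term.** Since $\operatorname{Var}\|e\|^2=2\sum v_i^2\le2v_{\max}\Phi$, (12) gives $\mathbb E_A\|e\|^2\ge V-\sqrt2\beta\Phi$.

**The cross term.** Let $P=\mathbb P(A\mid\mathcal G)$. Given $\mathcal G$, the variable $\langle e,u\rangle$ is centered with variance at most $v_{\max}\|u\|^2$. Two applications of Cauchy–Schwarz give

$$|\mathbb E[\langle e,u\rangle1_A]|\le\sqrt{v_{\max}}\,\mathbb E\big[\|u\|\sqrt{P(1-P)}\big]\le\sqrt{v_{\max}\,D\,\mathbb P(A)\,\mathbb P(A^c)}.$$

Hence $2|\mathbb E_A\langle e,u\rangle|\le2\beta\sqrt{\Phi D}\le\beta(\Phi+D)$.

**The quantization term.** Suppose $B<\infty$, and let $f$ be the density of $\hat\vartheta$. Its density given $A$ is at most $f/\mathbb P(A)$, and $-\ln\mathbb P(A)\le\ln(1+\kappa^2)\le\kappa$. The variance of $\ln f(\hat\vartheta)$ is $m/2$. By (12), the differential entropy given $A$ satisfies

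$$h_A(\hat\vartheta)\ge\tfrac12\sum\ln(2\pi\mathrm e\,w_i)-\kappa\sqrt{m/2}-\kappa.$$

The mutual information of $\hat\vartheta$ and $Q$ given $A$ is at most $mB\ln2$. By the maximum entropy property of the Gaussian, it is at least $h_A(\hat\vartheta)-\frac m2\ln(2\pi\mathrm eD/m)$. Rearranging,

$$D\ge(\Phi-V)\exp(-4\kappa/\sqrt m).$$

This also holds for $B=\infty$, where $\Phi=V$.

**Combining the terms.** We obtain

$$\mathbb E_A\|e+u\|^2\ge V+(1-\beta)D-(1+\sqrt2)\beta\Phi\ge\Phi\,(1-4\beta-4\kappa/\sqrt m),$$

which is the stated bound.

**The value $\kappa=8$.** Let $Y=\|\vartheta_T\|^2-\sum t_i$. Then $\mathbb EY=0$, $\mathbb EY^2=2\sum t_i^2$ and

$$\mathbb EY^4=48\sum t_i^4+12\Big(\sum t_i^2\Big)^2\le15(\mathbb EY^2)^2.$$

Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2/15)^{1/2}$. Also $\mathbb E|Y|=2\mathbb EY_-\le2(\mathbb EY^2\,\mathbb P(Y\le0))^{1/2}$. Thus $\mathbb P(Y\le0)\ge1/60$. ∎

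## E Proof of Lemma 3.3: The low-noise regime

We may assume $\ell>27$. Take $t_i=(1-2/\ell)/d+\ell s_i$ and $A=\{\|\vartheta\|\le1\}$. Then $\sum t_i\le1-1/\ell$ and $\|t\|_2\le d^{-1/2}+\ell S\le2\ell^{-2}$. So $\operatorname{Var}\|\vartheta\|^2\le8\ell^{-4}$, and Cantelli's inequality gives $\mathbb P(A^c)/\mathbb P(A)\le8\ell^{-2}$.

Lemma 3.2 applies with $\kappa=3/\ell$. Since $v_{\max}\le\Phi$, it gives $\mathcal R\ge(1-24/\ell)\Phi$. Finally $a_i\ge1-1/\ell$, so $\Phi\ge(1-3/\ell)(S+q)$. The same argument with $B=\infty$ bounds $M$. ∎

## F Proof of Lemma 3.4: Oblivious codes are no better than erasures

**Caps.** Let $\nu(\phi)$ be the normalized measure of a cap of angular radius $\phi\le\pi/2$ on the unit sphere $\mathbb S^b\subset\mathbb R^{b+1}$, where $b\ge1$. It equals $\int_0^\phi\sin^{b-1}x\,dx$ divided by $\int_0^\pi\sin^{b-1}x\,dx$. Substituting $\sin x=r\sin\phi$ turns the numerator into

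$$\sin^b\phi\int_0^1r^{b-1}(1-r^2\sin^2\phi)^{-1/2}\,dr.$$

The last integral lies between $1/b$ and its value at $\phi=\pi/2$. Also $\sin(\alpha x)\ge\alpha\sin x$ for $\alpha\in[0,1]$ and $x\in[0,\pi/2]$. Hence

$$\frac{\sin^b\phi}{\pi b}\le\nu(\phi)\le\sin^b\phi,\qquad\nu(\alpha\phi)\ge\alpha^b\nu(\phi).\tag{13}$$

**A rotated codebook.** Fix a code and rescale so that $\Theta$ is the unit ball. Let $O$ be a Haar orthogonal matrix. For a fixed unit vector $u$, let $\Gamma$ be the maximum of $\langle O\zeta/\|\zeta\|,u\rangle_+^2$ over nonzero codewords $\zeta$, with $\Gamma=0$ if there are none.

By (13) and a union bound, $\mathbb P(1-\Gamma\le x)\le2^{dB}x^{(d-1)/2}$ for $x<1$. Integrating $\mathbb P(1-\Gamma>x)$ over $0\le x\le4^{-dB/(d-1)}$ gives $\mathbb E\Gamma\le1-q'$.

**Comparison with an erasure.** Let $y=X\theta+\xi$ be independent of $O$, and set $Z=O\,\mathsf Q(XO,y)$. Since $y=(XO)(O^\top\theta)+\xi$, the worst-case oblivious risk of the code is at least $\mathbb E\|Z-\theta\|^2$ for each $\theta\in\Theta$.

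The function $g(y)=\mathbb E[Z\mid y]$ does not depend on $\theta$. If $g\ne0$, take $u=g/\|g\|$. Then

$$\|g\|=\mathbb E[\langle Z,u\rangle\mid y]\le\mathbb E[\|Z\|\sqrt\Gamma\mid y]\le\sqrt{(1-q')\,\mathbb E[\|Z\|^2\mid y]}.$$

With $\delta=g/(1-q')$, it follows for every $y$ that

$$\mathbb E[\|Z-\theta\|^2\mid y]\ge(1-q')\big(\|\delta\|^2-2\langle\delta,\theta\rangle\big)+\|\theta\|^2=q'\|\theta\|^2+(1-q')\|\delta-\theta\|^2.$$

Taking expectations and the supremum over $\theta$ gives at least $\mathcal E(q')$. ∎

## G Proof of Theorem 3.5: The lower bounds

**The bound by $W$.** Apply Lemma 3.2 with $\kappa=8$ to the maximizer for $W$. The conditioned prior is supported on the unit ball. Since $v_{\max}\le\chi W$ and $1/d\le\chi$, we get $\mathcal R\ge(1-64\sqrt\chi)W$.

**The bound by $F=F_k$, where $k=\ell^5$.** If $S\ge\ell$, then (6) and (9) give $\mathcal R\ge M\ge(1-2/\ell)F$. If $S\le\ell^{-3}$, use Lemma 3.3 and (9). So assume $\ell^{-3}<S<\ell$. Then $F\ge\max(q,\ell^{-3}/16)$ and (10) holds.

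Put $m=d-k$ and $B_1=dB/m$. Note that $m\ge d/2$ and $B_1-B\le2B/\ell$. Fix $p\in(0,1]$ and let $t$ attain $W_T(p,B)$. Draw $\vartheta_T$ from $\mathcal N(0,\operatorname{diag}t)$ conditioned on $\|\vartheta_T\|^2\le p$.

For each fixed $\vartheta_H$, the data $z_H$ act as independent randomness for the tail. So Lemma 3.2 at rate $B_1$ bounds the average tail loss of any code. The head output is in turn a randomized estimator based on $z_H$. The supremum of its risk over $\|\vartheta_H\|^2\le1-p$ is therefore at least $M_H(1-p)$. Using $v_{\max}\le s_{k+1}$ and $\Phi_T(t,B_1)\le F$, we obtain

$$\mathcal R\ge M_H(1-p)+\Phi_T(t,B_1)-32\big(\sqrt{s_{k+1}F}+F/\sqrt m\big).$$

By (10), the subtracted term is at most $CF/\ell^2$. The second term of $\Phi_T(t,B)$ is at most $q$, so

$$W_T(p,B)-\Phi_T(t,B_1)\le q\min(1,3B/\ell).$$

If $B\le2\log\ell$, this is at most $6\tau_\ell F$. Otherwise it is at most $q\le\ell^{-4}\le16F/\ell$. Thus

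$$\mathcal R\ge M_H(1-p)+W_T(p,B)-C\tau_\ell F.$$

For $p=0$ this follows by setting $\vartheta_T=0$. Now take the supremum over $p$.

**The bound by $\mathcal E(q)$.** Let $\ell=\lfloor d^{1/4}\rfloor$. If $S\le\ell^{-3}$, use Lemma 3.3 and (5). Otherwise $\mathcal E(q)\ge\max(q,\ell^{-3}/8)$ by (5) and (6). The definition of $\mathcal E$ gives

$$\mathcal E(q)-\mathcal E(q')\le q-q'\le q\min\{1,(2+3B)/d\}.$$

In both cases $B\le2\log\ell$ and $B>2\log\ell$, this is at most $C\mathcal E(q)/\ell$. Now apply Lemma 3.4.

**The bound by $U$.** Take $t_i=s_i/S$ and $A=\{\|\vartheta\|\le1\}$. Then $V=\sum v_i=S/(1+S)$, $v_{\max}=\chi V$ and $\sum t_i^2\le\chi$. We may restrict to estimators with values in the unit ball. Lemma 3.2 with $B=\infty$ and (12) give

$$\mathbb E_A\|\delta-\vartheta\|^2\ge(1-64\sqrt\chi)V,\qquad\mathbb E_A\|\vartheta\|^2\ge1-8\sqrt{2\chi}.$$

Since $U=q+(1-q)V$, the claim follows. ∎

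## H Proof of Lemma 4.1: Simulating erasures

**A covering.** We first show that, for $0<\phi<\pi/2$, the sphere $\mathbb S^b$ is covered by at most $15b^3\sin^{-b}\phi$ caps of radius $\phi$.

Let $\psi=\phi/(b+1)$. By (13), $\nu(\phi-\psi)\ge\nu(\phi)/\mathrm e$. Choose $\lceil\mathrm eb\ln(b+1)/\nu(\phi)\rceil$ independent uniform caps of radius $\phi-\psi$. They leave an expected measure of at most $(b+1)^{-b}$ uncovered. Fix a choice that does at least this well.

Add a maximal family of disjoint caps of radius $\psi$ inside the uncovered set. By (13), it has at most $1/\nu(\phi)$ members. The $\psi$-cap around any point meets a cap of one of the two families, so the point is within $\phi$ of a center. The number of centers is at most $(\mathrm eb^2+2)/\nu(\phi)\le15b^3\sin^{-b}\phi$.

**One block.** Let $r\in(0,1)$, and let $\mathcal W\subset\mathbb S^b$ be the centers of such a covering with $\sin^2\phi=r$. The support function of $\mathcal W$ is at least $\sqrt{1-r}$ on unit vectors. So the convex hull of $\mathcal W$ contains the ball of that radius.

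Given $x\in\mathbb R^b$ and $G\ge(1-r)\|x\|^2$, choose $h\ge0$ so that $\bar x=(x,h)$ satisfies $(1-r)\|\bar x\|^2=G$. The vector $(1-r)\bar x$ has norm $\sqrt{(1-r)G}$, so it is the mean of a random point $\bar Q\in\sqrt G\,\mathcal W$. For every $\bar\vartheta\in\mathbb R^{b+1}$,

$$\mathbb E\|\bar Q-\bar\vartheta\|^2=G-2(1-r)\langle\bar x,\bar\vartheta\rangle+\|\bar\vartheta\|^2=r\|\bar\vartheta\|^2+(1-r)\|\bar x-\bar\vartheta\|^2.$$

Let $Q$ consist of the first $b$ coordinates of $\bar Q$. Taking $\bar\vartheta=(\vartheta,(1-r)h)$ gives

$$\mathbb E\|Q-\vartheta\|^2\le r\|\vartheta\|^2+(1-r)\|x-\vartheta\|^2+r\big(G-(1-r)\|x\|^2\big).\tag{14}$$

**All blocks.** Round each $q_i$ up to a multiple $r_i\le\bar q$ of $\bar q/\ell$. This raises the sum in the lemma's risk bound by at most $p\bar q/\ell$. Partition the coordinates into $J\le m/\ell+\ell\le2m/\ell$ blocks, each of size at most $\ell$ and with $r_i$ constant on it.

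Write $\|x\|_*^2=\sum(1-r_i)x_i^2$. If $\|x\|_*^2>4p$, replace $x$ by $0$. This does not increase $\|x-\vartheta\|_*$, because $\|\vartheta\|_*^2\le p$.

For block $j$, let $G_j$ be its contribution to $\|x\|_*^2$, rounded up to a multiple of $p/(\ell J)$. Send the $G_j$ and apply the one-block construction to each block. The last terms in (14) sum to at most $p\bar q/\ell$. This proves the risk bound.

**Counting bits.** The nonnegative integers $\ell JG_j/p$ sum to at most $5\ell J$. So there are at most $\binom{5\ell J+J}{J}\le(15\ell)^J$ vectors $(G_j)$. Hence

$$\log|\mathcal C|\le\tfrac12\sum\log(1/q_i)+J\log(225\ell^4).$$

The last term is at most $12J\log\ell\le24m\tau_\ell$. ∎

## I Proofs of Theorems 4.2 and 4.4: The spectral and oblivious codes

Since $\tau_\ell$ is bounded, $4^\Delta\le1+C\tau_\ell$. If $B\le\Delta$, the zero code has risk $1\le4^\Delta q$. Both theorems then follow from $W\ge q$ and $\mathcal E(q)\ge q$. So assume $B>\Delta$. In both codes $\prod q_i=4^{-d(B-\Delta)}$, so Lemma 4.1 uses at most $dB$ bits.

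For the spectral code, (3) gives

$$\mathbb E\sum\big[q_i\vartheta_i^2+(1-q_i)(a_iz_i-\vartheta_i)^2\big]=\mu\|\vartheta\|^2+\sum(1-q_i)a_i^2s_i.\tag{15}$$

By (4) and $\bar q\le\mu$, the risk is at most

$$(1+2/\ell)\,W_{[d]}(1,B-\Delta)\le(1+2/\ell)\,4^\Delta W.$$

For the oblivious code with estimator $\delta$, Lemma 4.1 bounds the risk by

$$4^\Delta\big[q\|\vartheta\|^2+(1-q)\mathbb E\|\delta-\vartheta\|^2+2q/\ell\big].$$

This bound is invariant under rotations, so it holds for every design $XO$ when the estimate is rotated accordingly. Taking the infimum over $\delta$ gives $\mathcal R^{\rm obl}\le(1+2/\ell)4^\Delta\mathcal E(q)$. ∎

## J Proof of Theorem 4.3: The head–tail code

If $S\ge\ell$ or $B\le\Delta$, then (9) gives $1\le(1+C\tau_\ell)F$, and the zero code suffices. Assume neither holds, so that (10) applies. Put $m=d-k\ge d/2\ge\ell^2$.

**Counting bits.** The code uses at most

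$$\log(\ell+1)+k\big(B+\log(3\ell)\big)+m(B-\Delta)+24m\tau_\ell$$

bits. Since $(k+1)\log(3\ell)\le(3m/\ell)(3\log\ell)=9m\tau_\ell$ and $\Delta=33\tau_\ell$, this is at most $dB$.

**The transmitted index.** Fix $\vartheta$ in the unit ball and let $p=\|\vartheta_T\|^2$. The statistic $\|z_T\|^2-S_T$ has mean $p$. Its variance is

$$\sum_{i\in T}(2s_i^2+4s_i\vartheta_i^2)\le(2S+4)s_{k+1}\le64F\ell^{-3}.$$

Let $\mathcal J=\{j\in\{0,\dots,\ell\}:|j-\ell p|\le2\}$, a set of at most five elements. By Chebyshev's inequality, the transmitted index lies outside $\mathcal J$ with probability at most $64F/\ell$. The loss is at most $4$, so this event contributes at most $256F/\ell$ to the risk.

**A fixed index $j\in\mathcal J$.** We have $\|\vartheta_T\|^2\le p_j$, $\|\vartheta_H\|^2\le\rho_j$ and $p_j+\rho_j=1+4/\ell$. The scaling inequalities for $M_H$ and $W_T$ give

$$M_H(\rho_j)+W_T(p_j,B)\le(1+4/\ell)F.\tag{16}$$

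Since $q\le F$, the risk $h_j$ of the rounded head estimate satisfies

$$h_j\le\Big(\sqrt{M_H(\rho_j)+F/\ell}+\sqrt q/\ell\Big)^2\le M_H(\rho_j)+CF/\ell.$$

The head data are independent of $z_T$. So, given $z_T$, the expected loss when index $j$ is used is at most

$$Y_j=h_j+\sum_{i\in T}\big[q_i\vartheta_i^2+(1-q_i)(a_iz_i-\vartheta_i)^2\big]+\frac{2p_j\mu}{\ell},$$

where $a_i,q_i,\mu$ are those chosen for $j$. By (15) on $T$, (4) and (16),

$$\mathbb EY_j\le h_j+(1+2/\ell)4^\Delta W_T(p_j,B)\le(1+C\tau_\ell)F.$$

**Dependence between the index and the tail.** Every Gaussian variable $N$ satisfies $\operatorname{Var}(N^2)\le4\operatorname{Var}(N)\,\mathbb EN^2$. Hence $\operatorname{Var}Y_j\le4s_{k+1}\mathbb EY_j\le CF^2\ell^{-4}$. The event that the transmitted index lies in $\mathcal J$ therefore contributes at most

$$\mathbb E\max_{j\in\mathcal J}Y_j\le\max_{j\in\mathcal J}\mathbb EY_j+\sum_{j\in\mathcal J}\sqrt{\operatorname{Var}Y_j}\le(1+C\tau_\ell)F.\qquad∎$$

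## K Proof of Theorem 2.2(d): The constant 4/3

**The inequality.** The bound $W\le U$ is (8). For the other direction, take $a_i,q_i,\mu$ from Lemma 3.1 and put $u=\sqrt\mu$. Jensen's inequality applied to (3) gives $1-(1-q_i)a_i\le u$. Hence

$$(1-q_i)a_i^2\ge\big((1-q_i)a_i\big)^2\ge(1-u)^2,$$

and (4) yields $W\ge u^2+S(1-u)^2$. Since $q\le u^2$,

$$(1+S)(4W-3U)\ge4(1+S)\big(u^2+S(1-u)^2\big)-3(S+u^2)=\big(u-2S(1-u)\big)^2+S(2u-1)^2\ge0.$$

If $\chi\to0$, then $d\to\infty$, and parts (a) and (c) give $\mathcal R\sim W$ and $\mathcal R^{\rm obl}\sim U$. This proves the bound on the limit superior.

**Sharpness.** Let $B=1$ and $j=\lfloor\sqrt d\rfloor$. Take $s_i=1/(2j)$ for $i\le j$ and $s_i=d^{-2}$ otherwise. Then $\chi\to0$, $S\to1/2$ and $U\to1/2$.

For any $t$ with sum $1$, put $\rho=\sum_{i\le j}t_i$ and $\alpha=j/d$. By (7), $\sum v_i\le\rho/(1+2\rho)+1/d$. By $w_i\le t_i$ and AM–GM on each of the two groups,

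$$d\Big(\prod w_i\Big)^{1/d}\le\Big(\frac\rho\alpha\Big)^\alpha\Big(\frac{1-\rho}{1-\alpha}\Big)^{1-\alpha}\le1-\rho+o(1),$$

uniformly in $\rho\in[0,1]$. Hence

$$\limsup W\le\max_{0\le\rho\le1}\Big[\frac{\rho}{1+2\rho}+\frac{1-\rho}{4}\Big]=\frac38.$$

Together with $U\le\frac43W$, this gives $\mathcal R^{\rm obl}/\mathcal R\to4/3$. ∎
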